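\documentclass[envcountsect,oribibl]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[right=3cm,left=3cm]{geometry}

\newcommand{\JL}{{\sf JL}}
\newcommand{\CS}{{\sf CS}}
\newcommand{\G}{{\sf G3JL}_{\sf CS}}
\newcommand{\M}{{\mathcal M}}
\newcommand{\W}{{\mathcal W}}
\newcommand{\RR}{{\mathcal R}}
\newcommand{\E}{{\mathcal E}}
\newcommand{\V}{{\mathcal V}}
\newcommand{\ww}{{\sf w}}
\newcommand{\vv}{{\sf v}}
\newcommand{\uu}{{\sf u}}
\newcommand{\seq}{\Rightarrow}
\newcommand{\og}{\overline{\Gamma}}
\newcommand{\od}{\overline{\Delta}}
\newcommand{\qe}{\hfill$\dashv$}

\begin{document}

\title{A Short Proof of the Countermodel Theorem for Labeled Sequent Calculi
of Justification Logics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Justification logics refine modal logics by naming the reason for which a
statement is known. Ghari introduced labeled sequent calculi for them. He
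proved that, for {\sf J}, {\sf JD}, {\sf JT}, {\sf J4}, {\sf JD4} and {\sf LP}
with a finite constant specification, every sequent has either a cut-free
derivation or a Fitting countermodel. We give a short proof of this theorem,
which also covers the logics with the negative introspection axioms {\bf jB}
and {\bf j5}, and arbitrary constant specifications. The evidence function is
read directly from a branch of the proof search, and no preliminary proof
theory is needed. Admissibility of weakening, contraction and cut follows. For
the six logics above, a small change in the proof yields analytic derivations
and, when the constant specification is finite, finite countermodels and
decidability.
\end{abstract}

\section{Introduction}

The Logic of Proofs {\sf LP} of Artemov \cite{A2001} replaces the modal formula
$\Box A$ of {\sf S4} by formulas $t:A$, in which the term $t$ stands for a
proof of $A$. Other modal logics have similar explicit versions, known as
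justification logics \cite{A2008}. Their possible world semantics is due to
Fitting \cite{Fitting2005}, who added to a Kripke model an evidence function
that records where a term counts as evidence for a formula.

Ghari \cite{Ghari2014} turned this semantics into labeled sequent calculi,
following Negri's treatment of modal logic \cite{Negri2005}.\footnote{A later
version is \cite{Ghari2017}. All our references and comparisons are to the text
of \cite{Ghari2014}.} His central result \cite[Theorem 8.2]{Ghari2014} concerns
the logics {\sf J}, {\sf JD}, {\sf JT}, {\sf J4}, {\sf JD4}, {\sf LP} with a
finite constant specification. It states that every sequent is derivable or has
a countermodel, and the proof describes a search that finds one or the other.
The search has a separate stage for each rule. It is restricted by subterm and
sublabel properties, obtained by transforming derivations, and by a ban on
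repetitions, justified by height-preserving contraction. The evidence atoms on
a failed branch need not form an admissible evidence function. They are
therefore closed off by an inductive construction, and a further induction
shows that the closure adds nothing harmful.

In this paper we prove the theorem without any of these auxiliary results. We
let the search try every rule instance infinitely often. The atoms on a failed
branch then already form a Fitting model, because each condition on models is a
rule of the calculus. The argument takes about a page (Theorem \ref{thm:main}).
It holds for every constant specification, and also for the logics with
{\bf jB} or {\bf j5}. For these logics \cite{Ghari2014} obtains completeness
only for sequents consisting of one labeled formula on the right, by way of the
Hilbert systems and cut elimination.

Ghari's search has the merit of being analytic, and for his six logics we
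recover this as well. The search is confined to the subterms of the given
sequent, and every other term is declared to be evidence for every formula at
every world. This one clause replaces both the transformation of derivations
and the inductive closure.

The general method is not new. Reading a countermodel from an infinite branch
goes back to Sch\"utte and others (see \cite{Takeuti}). Negri
\cite{Negri2009,Negri2014} developed the method for labeled calculi, and
\cite{Ghari2014} follows her too. Our contribution is to remove the machinery
that surrounded it in the case of justification logics. Generous evidence
functions also occur in \cite{GhariTableaux}, where unlabeled, non-analytic
tableaux are proved complete by accepting all evidence that is not refuted. For
decidability we use filtration, which was applied to justification logics by
Bucheli, Kuznets and Studer \cite{BKS2013} (see also \cite{Studer2015}).

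Sections \ref{sec:logics} and \ref{sec:calculus} recall the logics, their
models and the calculi. Section \ref{sec:main} contains the whole proof of the
main theorem. The later sections are not needed for it. They treat the
structural rules (Section \ref{sec:structural}), analyticity for the six logics
(Section \ref{sec:analytic}), and their decidability for finite constant
specifications (Section \ref{sec:decidability}).

\section{Justification logics and their semantics}\label{sec:logics}

Terms are formed from countably many variables and constants by the operations
$\cdot$ and $+$. Formulas are formed from countably many propositional
variables $P$ and from $\bot$ by $\neg,\wedge,\vee,\to$ and by the prefixes
$t:$ for terms $t$. The axioms of {\sf J} are the tautologies and the formulas
\[
s:(A\to B)\to(t:A\to s\cdot t:B),\qquad s:A\to (s+t):A,\qquad t:A\to (s+t):A .
\]
Throughout, $\JL$ is {\sf J} extended by any selection of the following
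schemes. Each of the operations $!$, $\bar{?}$, $?$ belongs to the language
when its scheme is selected.
\begin{gather*}
{\bf jT}.\ \ t:A\to A\qquad
{\bf jD}.\ \ t:\bot\to\bot\qquad
{\bf j4}.\ \ t:A\to\ !t:t:A\\
{\bf jB}.\ \ \neg A\to\bar{?}t:\neg t:A\qquad
{\bf j5}.\ \ \neg t:A\to\ ?t:\neg t:A
\end{gather*}
A logic is named after its schemes, and {\sf LP} is {\sf JT4}. A
\emph{constant specification} $\CS$ is a set of formulas $c_n:\ldots:c_1:A$,
where the $c_i$ are constants and $A$ is an axiom of $\JL$. It is required that
$n=1$ in the presence of {\bf j4}, and otherwise that $c_{n-1}:\ldots:c_1:A$
belongs to $\CS$ along with $c_n:\ldots:c_1:A$ when $n>1$. We shall use only
that the members of $\CS$ have the form $c:F$.

\begin{definition}
A \emph{structure} $\M=(\W,\RR,\E,\V)$ consists of a nonempty set $\W$, a
binary relation $\RR$ on $\W$, and sets $\E(t,A)\subseteq\W$ and
$\V(P)\subseteq\W$ for all $t$, $A$, $P$. Forcing is classical on $\bot$ and
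the connectives, $w\Vdash P$ means $w\in\V(P)$, and
\[
w\Vdash t:A\quad\text{iff}\quad w\in\E(t,A)\ \text{ and }\ v\Vdash A
\text{ for all $v$ with } w\RR v .
\]
\end{definition}

\begin{definition}\label{def:model}
A structure is a \emph{$\JL_\CS$-model} (or Fitting model) if it satisfies
\begin{description}
\item[$\E0.$] $\E(c,F)=\W$ for all $c:F\in\CS$;
\item[$\E1.$] $\E(s,A\to B)\cap\E(t,A)\subseteq\E(s\cdot t,B)$;
\item[$\E2.$] $\E(s,A)\cup\E(t,A)\subseteq\E(s+t,A)$;
\end{description}
and the following conditions for the schemes of $\JL$. For {\bf jT}, $\RR$ is
reflexive. For {\bf jD}, $\RR$ is serial. For {\bf j4}, $\RR$ is transitive and
$\E3$, $\E4$ hold. For {\bf jB}, $\RR$ is symmetric and $\E5$ holds. For
{\bf j5}, $\E6$ and $\E7$ hold.
\begin{description}
\item[$\E3.$] If $w\in\E(t,A)$ and $w\RR v$, then $v\in\E(t,A)$.
\item[$\E4.$] $\E(t,A)\subseteq\E(!t,t:A)$.
\item[$\E5.$] If $w\not\Vdash A$, then $w\in\E(\bar{?}t,\neg t:A)$.
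\item[$\E6.$] If $w\notin\E(t,A)$, then $w\in\E(?t,\neg t:A)$.
\item[$\E7.$] If $w\in\E(t,A)$, then $w\Vdash t:A$.
\end{description}
\end{definition}

\section{Labeled sequent calculus}\label{sec:calculus}

Fix a countably infinite set $L$ of labels $\ww,\vv,\uu,\ldots$ A
\emph{sequent} $\Gamma\seq\Delta$ is a pair of finite multisets of labeled
formulas $\ww\Vvdash A$, relational atoms $\ww R\vv$ and evidence atoms
$\ww E(t,A)$. We call $t$ the \emph{head} of $\ww E(t,A)$. The expressions
$\ww\Vvdash P$, $\ww R\vv$ and $\ww E(t,A)$ are \emph{atomic}.

A sequent is \emph{initial} if some atomic expression occurs on both sides, or
if $\ww\Vvdash\bot$ occurs on the left. Tables \ref{tab:one} and \ref{tab:two}
list the rules of Ghari's calculus $\G$. The formulas displayed in a conclusion
are its \emph{principal} formulas. In $(R:)$ and $(Ser)$ the label $\vv$ is an
\emph{eigenlabel}: it differs from $\ww$ and does not occur in the conclusion.
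There are no rules of weakening, contraction or cut.

\begin{table}[ht]
\centering\renewcommand{\arraystretch}{1.25}\setlength{\tabcolsep}{7pt}
\begin{tabular}{|l|l|ll|}
\hline
Rule & Conclusion & Premises & \\ \hline
$(L\neg)$ & $\ww\Vvdash\neg A\seq$ & $\seq\ww\Vvdash A$ & \\
$(R\neg)$ & $\seq\ww\Vvdash\neg A$ & $\ww\Vvdash A\seq$ & \\
$(L\wedge)$ & $\ww\Vvdash A\wedge B\seq$ & $\ww\Vvdash A,\ \ww\Vvdash B\seq$ & \\
$(R\wedge)$ & $\seq\ww\Vvdash A\wedge B$ & $\seq\ww\Vvdash A$ & $\seq\ww\Vvdash B$\\
$(L\vee)$ & $\ww\Vvdash A\vee B\seq$ & $\ww\Vvdash A\seq$ & $\ww\Vvdash B\seq$\\
$(R\vee)$ & $\seq\ww\Vvdash A\vee B$ & $\seq\ww\Vvdash A,\ \ww\Vvdash B$ & \\
$(L{\to})$ & $\ww\Vvdash A\to B\seq$ & $\seq\ww\Vvdash A$ & $\ww\Vvdash B\seq$\\
$(R{\to})$ & $\seq\ww\Vvdash A\to B$ & $\ww\Vvdash A\seq\ww\Vvdash B$ & \\
$(R:)$ & $\ww E(t,A)\seq\ww\Vvdash t:A$ & $\ww R\vv,\ \ww E(t,A)\seq\vv\Vvdash A$ & \\
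\hline
\end{tabular}\vspace{0.3cm}
\caption{Rules that remove a formula when read upward. The same side formulas
$\Gamma$, $\Delta$ are to be added to the conclusion and to each premise.}
\label{tab:one}
\end{table}

\begin{table}[ht]
\centering\renewcommand{\arraystretch}{1.25}\setlength{\tabcolsep}{6pt}
\begin{tabular}{|l|l|l|l|l|}
\hline
Rule & $\Pi$ & $\varphi$ & Present for & Condition\\ \hline
$(L:)$ & $\ww\Vvdash t:A,\ \ww R\vv$ & $\vv\Vvdash A$ & all & forcing\\
$(E)$ & $\ww\Vvdash t:A$ & $\ww E(t,A)$ & all & forcing\\
$(AN)/(IAN)$ & & $\ww E(c,F)$, for $c:F\in\CS$ & all & $\E0$\\
$(E\cdot)$ & $\ww E(s,A\to B),\ \ww E(t,A)$ & $\ww E(s\cdot t,B)$ & all & $\E1$\\
$(El+)$ & $\ww E(t,A)$ & $\ww E(s+t,A)$ & all & $\E2$\\
$(Er+)$ & $\ww E(t,A)$ & $\ww E(t+s,A)$ & all & $\E2$\\
$(Ref)$ & & $\ww R\ww$ & {\bf jT} & reflexivity\\
$(Ser)$ & & $\ww R\vv$ & {\bf jD} & seriality\\
$(Trans)$ & $\ww R\vv,\ \vv R\uu$ & $\ww R\uu$ & {\bf j4} & transitivity\\
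$(Mon)$ & $\ww E(t,A),\ \ww R\vv$ & $\vv E(t,A)$ & {\bf j4} & $\E3$\\
$(E!)$ & $\ww E(t,A)$ & $\ww E(!t,t:A)$ & {\bf j4} & $\E4$\\
$(Sym)$ & $\ww R\vv$ & $\vv R\ww$ & {\bf jB} & symmetry\\
$(E\bar{?})$ & & $\ww\Vvdash A\ \mid\ \ww E(\bar{?}t,\neg t:A)$ & {\bf jB} & $\E5$\\
$(E?)$ & & $\ww E(t,A)\ \mid\ \ww E(?t,\neg t:A)$ & {\bf j5} & $\E6$\\
$(SE)$ & $\ww E(t,A)$ & $\ww\Vvdash t:A$ & {\bf j5} & $\E7$\\
\hline
\end{tabular}\vspace{0.3cm}
\caption{Rules that only add a formula when read upward. The conclusion is
$\Pi,\Gamma\seq\Delta$. There is a premise $\varphi,\Pi,\Gamma\seq\Delta$ for
each of the one or two listed formulas $\varphi$.}
\label{tab:two}
\end{table}

An \emph{interpretation} in a structure is a map $[\cdot]:L\to\W$. It makes
$\ww\Vvdash A$, $\ww R\vv$ and $\ww E(t,A)$ \emph{true} when
$[\ww]\Vdash A$, $[\ww]\RR[\vv]$ and $[\ww]\in\E(t,A)$, respectively. It
\emph{falsifies} $\Gamma\seq\Delta$ if it makes all of $\Gamma$ true and all of
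$\Delta$ false. A \emph{countermodel} of a sequent is a $\JL_\CS$-model with an
interpretation that falsifies it. A sequent with no countermodel is
\emph{valid}.

\section{Soundness and completeness}\label{sec:main}

\begin{theorem}[Soundness]\label{thm:sound}
Every sequent derivable in $\G$ is valid.
\end{theorem}
\begin{proof}
No initial sequent can be falsified. It remains to see that an interpretation
in a $\JL_\CS$-model that falsifies the conclusion of a rule also falsifies a
premise, once the eigenlabel is given a suitable value. For the propositional
rules this is the truth table. For $(R:)$ we have $[\ww]\in\E(t,A)$ and
$[\ww]\not\Vdash t:A$. So $A$ fails at some successor of $[\ww]$, which we take
as $[\vv]$. For $(Ser)$ we take any successor of $[\ww]$. For the other rules
of Table \ref{tab:two}, the condition in the last column makes one of the
formulas $\varphi$ true.\qe
\end{proof}

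We now prove the main theorem. Its case
$\JL\in\{{\sf J},{\sf JD},{\sf JT},{\sf J4},{\sf JD4},{\sf LP}\}$ with $\CS$
finite is \cite[Theorem 8.2]{Ghari2014}.

\begin{theorem}[Completeness]\label{thm:main}
Let $\JL$ be any logic of Section \ref{sec:logics} and $\CS$ any constant
specification for it. Every sequent is either derivable in $\G$ or has a
$\JL_\CS$-countermodel.
\end{theorem}
\begin{proof}
{\bf Reduction tree.} A \emph{task} is a rule of $\G$ together with values for
its labels, terms and formulas. Only the side formulas and the eigenlabel are
left open. We discard $(Trans)$ with $\ww=\vv=\uu$, which would merely repeat
an atom. In every other task the principal formulas are distinct, so
multiplicities play no role. There are countably many tasks. Fix a list
$\tau_0,\tau_1,\ldots$ in which each occurs infinitely often.

Put the given sequent at level $0$. Initial sequents are leaves. If any other
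node of level $n$ contains the principal formulas of $\tau_n$ on the proper
sides, we \emph{perform} $\tau_n$: the children of the node are the premises,
the eigenlabel being the first label that occurs neither in the node nor in
$\tau_n$. Otherwise the only child of the node is a copy of it.

If the tree is finite, deleting the copies leaves a derivation. If not,
K\"onig's lemma gives an infinite branch $\Gamma_n\seq\Delta_n$ $(n\geq0)$,
which contains no initial sequent. Let $\og$ and $\od$ be the sets of formulas
that occur in some $\Gamma_n$ and in some $\Delta_n$, respectively.
\begin{quote}
$(*)$\quad If the left and right principal formulas of a task $\tau$ lie in
$\og$ and $\od$ respectively, then $\tau$ is performed on the branch.
\end{quote}
Indeed, only the rules of Table \ref{tab:one} remove a formula, and the formula
removed is principal on its side in just one task. So no task other than $\tau$
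removes a principal formula of $\tau$. If $\tau$ were never performed, these
formulas would all be present from some level on, and $\tau$ would be performed
at its next turn.

\medskip\noindent
{\bf Countermodel.} Define $\M$ by $\W=L$ and
\[
\ww\RR\vv\iff\ww R\vv\in\og,\qquad
\ww\in\E(t,A)\iff\ww E(t,A)\in\og,\qquad
\ww\in\V(P)\iff(\ww\Vvdash P)\in\og,
\]
and interpret each label as itself. We claim:
\begin{quote}
$(**)$\quad Every member of $\og$ is true and every member of $\od$ is false.
\end{quote}
An atomic expression is true exactly when it lies in $\og$. Atomic expressions
are never removed, so one lying in both $\og$ and $\od$ would make a sequent of
the branch initial. This proves $(**)$ for atomic expressions. Moreover,
$\ww\Vvdash\bot$ is false and is not in $\og$. For the other labeled formulas
$\ww\Vvdash F$ we use induction on $F$.
\begin{itemize}
\item Let the main symbol of $F$ be a connective. By $(*)$ its rule is
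performed, so the formulas displayed in one of the premises lie in $\og$ and
$\od$ according to their sides. The induction hypothesis and the truth table
give the claim.
\item Let $\ww\Vvdash t:A$ be in $\og$. By $(*)$ for $(E)$ we have
$\ww\in\E(t,A)$. If $\ww\RR\vv$, then $(*)$ for $(L:)$ puts $\vv\Vvdash A$ in
$\og$, so $\vv\Vdash A$. Hence $\ww\Vdash t:A$.
\item Let $\ww\Vvdash t:A$ be in $\od$. If $\ww\notin\E(t,A)$, it is false.
Otherwise $(*)$ for $(R:)$ gives a label $\vv$ with $\ww\RR\vv$ and with
$\vv\Vvdash A$ in $\od$. Then $\vv\not\Vdash A$, so again
$\ww\not\Vdash t:A$.
\end{itemize}
Thus the given sequent is falsified in $\M$.

Finally, $\M$ is a $\JL_\CS$-model. By $(*)$, for each instance of a rule of
$\G$ in Table \ref{tab:two} with $\Pi\subseteq\og$, one of the formulas
$\varphi$ is in $\og$ (for $(Ser)$, with some $\vv$; for the discarded task,
trivially). By $(**)$ this formula is true. Whenever the last column names a
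condition of Definition \ref{def:model}, $\Pi$ consists of atoms, which lie in
$\og$ if they are true. So that condition holds in $\M$. Every condition
required of a $\JL_\CS$-model appears in this way.\qe
\end{proof}

\begin{remark}
If $\CS$ is finite, or just recursively enumerable, the list of tasks and hence
the tree can be generated effectively. By Theorem \ref{thm:sound} and the proof
above, this procedure stops with a derivation exactly on the valid sequents. On
any other sequent, each infinite branch defines a countermodel.
\end{remark}

\section{Structural properties}\label{sec:structural}

Derivability coincides with validity, so the structural rules need no separate
inductions.

\begin{corollary}
For every $\JL$ and $\CS$, substitution of labels, weakening, contraction and
cut are admissible in $\G$, and all rules of $\G$ are invertible.
\end{corollary}
\begin{proof}
Substitution, weakening and contraction plainly preserve validity. An
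interpretation that falsifies $\Gamma,\Gamma'\seq\Delta,\Delta'$ falsifies
either $\Gamma\seq\Delta,\varphi$ or $\varphi,\Gamma'\seq\Delta'$, so cut
preserves validity too. In each rule of Tables \ref{tab:one} and \ref{tab:two},
an interpretation that falsifies a premise falsifies the conclusion. Now apply
Theorems \ref{thm:sound} and \ref{thm:main}.\qe
\end{proof}

\section{Analyticity}\label{sec:analytic}

For a sequent $S$, let $T$ be the set of subterms of the terms occurring in
$S$. Let $\Phi$ be the set of subformulas of those $A$ for which some
$\ww\Vvdash A$ occurs in $S$. Both sets are finite.

\begin{definition}\label{def:analytic}
A derivation of $S$ is \emph{analytic} if
\begin{enumerate}
\item $A\in\Phi$ for every labeled formula $\ww\Vvdash A$ in it,
\item the head of every evidence atom in it belongs to $T$, and
\item every label in it is an eigenlabel or occurs in $S$.
\end{enumerate}
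\end{definition}

\begin{theorem}[Analyticity]\label{thm:analytic}
Let $\JL$ be {\sf J}, {\sf JD}, {\sf JT}, {\sf J4}, {\sf JD4} or {\sf LP}, and
let $\CS$ be arbitrary. Every sequent $S$ has either an analytic derivation in
$\G$ or a countermodel. Hence every derivable sequent has an analytic
derivation.
\end{theorem}
\begin{proof}
The empty sequent is falsified in a single reflexive world with
$\E(t,A)=\W$ throughout. So let $S$ be nonempty. Build the tree of Theorem
\ref{thm:main} with two restrictions. List only the tasks whose evidence atoms
all have heads in $T$, and perform a task only if its labels occur in the node.
Since $(SE)$ and $(E\bar{?})$ are absent, every labeled formula in the tree has
its formula in $\Phi$. A finite tree therefore gives an analytic derivation.

Given an infinite branch, let $\W$ be the set of its labels. No rule loses a
label when read upward, so $(*)$ holds for the listed tasks with labels in
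$\W$. Define $\RR$ and $\V$ as before, and put
\begin{equation}\label{eq:total}
\E(t,A)=
\begin{cases}
\{\ww\in\W\mid\ww E(t,A)\in\og\} & \text{if } t\in T,\\
\W & \text{if } t\notin T.
\end{cases}
\end{equation}
Interpret the labels of $\W$ as themselves and the others arbitrarily. We have
$t\in T$ for every $t:A\in\Phi$ and for every evidence atom $\ww E(t,A)$ on the
branch. So the proof of $(**)$ is unchanged, and so is the verification of the
conditions on $\RR$.

An instance of $\E0$--$\E4$ asserts that a world belongs to some set
$\E(r,B)$, and its hypotheses involve $\E$ only at subterms of $r$. If
$r\notin T$, it holds by (\ref{eq:total}). If $r\in T$, all these subterms are
in $T$, so the corresponding task is listed and $(*)$ applies. Thus we have a
countermodel. The last assertion follows from Theorem \ref{thm:sound}.\qe
\end{proof}

\begin{remark}
The subterm property in \cite[Section 6]{Ghari2014} is worded for all terms of
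a derivation, whereas our clause 2 speaks of heads. The former wording must
make an exception for terms inside the formulas of $\CS$. Let $A$ be
$x:P\to x:P$ and let $\CS=\{c:(A\to(P\to P)),\ d:A\}$. The sequent
$\seq\ww E(c\cdot d,P\to P)$ is derivable in ${\sf G3J}_\CS$, but it is not
valid for the empty specification. So each of its derivations uses $(IAN)$ and
mentions $x$.
\end{remark}

\section{Decidability}\label{sec:decidability}

Decidability for finite $\CS$ is proved in \cite[Section 9]{Ghari2014} for the
calculi of {\sf J}, {\sf JT} and {\sf LP}, by counting rule applications. A
filtration of the model (\ref{eq:total}) handles all six logics at once.

\begin{theorem}
Let $\JL$ be {\sf J}, {\sf JD}, {\sf JT}, {\sf J4}, {\sf JD4} or {\sf LP}, and
let $\CS$ be finite. There is an algorithm that, given a sequent $S$, returns
either a derivation in $\G$ or a countermodel with finitely many worlds.
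\end{theorem}
\begin{proof}
Call a structure \emph{small} if $\W$ is finite, $\V(P)=\emptyset$ for
$P\notin\Phi$, $\E(t,A)=\W$ for $t\notin T$, and $\E(t,A)=\emptyset$ for all
but finitely many pairs $(t,A)$ with $t\in T$. Small structures have finite
descriptions and can be enumerated up to isomorphism. We can decide whether one
is a countermodel of $S$. Indeed, $\E0$ has finitely many instances, and
$\E1$--$\E4$ need to be checked only for nonempty sets $\E(t,A)$ and terms in
$T$. We run this enumeration alongside the search of Theorem \ref{thm:main}. It
suffices to show that an underivable $S$ has a small countermodel. The empty
sequent was dealt with above. For any other $S$, let $\M$ be the model built in
Theorem \ref{thm:analytic}.

For each $t\in T$, only finitely many $A$ have $\E(t,A)\neq\emptyset$. This
follows by induction on $t$. At its first appearance on the branch, a pair
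$(t,A)$ comes from an atom of $S$, from $\Phi$ or from $\CS$, or it is produced
by $(E\cdot)$, $(El+)$, $(Er+)$ or $(E!)$ from pairs belonging to the immediate
subterms of $t$. Hence $\E$ takes only finitely many values.

Let $N$ be the set of labels of $S$, and put $\|A\|=\{u\mid u\Vdash A\}$.
Write $u\sim v$ if $u$ and $v$ belong to the same sets among
\[
\|A\|\ \ (A\in\Phi),\qquad \E(t,A)\ \ (\text{all } t,A),\qquad
\{w\}\ \text{ and }\ D_w=\{u\mid\text{not } u\RR w\}\ \ (w\in N).
\]
There are finitely many classes $|u|$, and they form the set $\W'$. Let
$\E'(t,A)$, and $\V'(P)$ for $P\in\Phi$, be the images of $\E(t,A)$ and
$\V(P)$. The other sets $\V'(P)$ are empty. Let $\RR'$ be the image of $\RR$,
transitively closed if {\bf j4} is present. The resulting structure $\M'$ is
small.

Call the sets $\|t:A\|$ for $t:A\in\Phi$, the sets $\E(t,A)$ and the sets $D_w$
\emph{special}. Suppose $|u|\RR'|v|$. Then there are $u'\RR v'$ such that
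$v'\sim v$ and $u'$ lies in every special set containing $u$. Without {\bf j4}
we can take $u'\sim u$. With {\bf j4}, take for $u'\RR v'$ the last link of a
chain witnessing $|u|\RR'|v|$. Then $u'$ is reached from $u$ by steps of $\sim$
and $\RR$, and special sets are closed under both, by transitivity and $\E3$.
Consequently:
\begin{enumerate}
\item if $t:A\in\Phi$ and $u\Vdash t:A$, then $v'\Vdash A$, so $v\Vdash A$;
\item if $v\in N$, then $v'=v$, so $u'\notin D_v$, and hence $u\RR v$;
\item if {\bf j4} is present and $u\in\E(t,A)$, then $v'\in\E(t,A)$, so
$v\in\E(t,A)$.
\end{enumerate}
By item 3, $\M'$ satisfies $\E3$ when required. It inherits the other
conditions on $\E$, since each $\E(t,A)$ is a union of classes. It inherits
reflexivity and seriality, and it is transitive when required. So $\M'$ is a
$\JL_\CS$-model.

Item 1, together with the fact that $u\RR v$ implies $|u|\RR'|v|$, gives by
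induction on $A\in\Phi$ that $|u|\Vdash A$ iff $u\Vdash A$. Under the
interpretation $\ww\mapsto|\ww|$ the evidence atoms of $S$ also keep their
truth values, and by item 2 so do its relational atoms. Hence $S$ is falsified
in $\M'$.\qe
\end{proof}

\section{Conclusion}

Ghari's countermodel theorem needs only a fair proof search and one induction
on formulas, and in this form it holds for all the logics of Section
\ref{sec:logics} and all constant specifications. Admissibility of the
structural rules becomes a consequence of the theorem. For the six logics
without {\bf jB} and {\bf j5}, analyticity comes from the single clause
(\ref{eq:total}).

The semantic route does not give the preservation of heights or the numerical
bounds on rule applications found in \cite{Ghari2014}. We have not treated the
modal-justification systems of that paper. Clause (\ref{eq:total}) can violate
$\E7$, and we make no claim about analyticity or decidability for the calculi
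with {\bf jB} or {\bf j5}.

\end{document}
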